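\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\betas}{\beta^*}
\newcommand{\hbeta}{\hat{\beta}}
\newcommand{\bbeta}{\bar{\beta}}
\newcommand{\tbeta}{\tilde{\beta}}
\newcommand{\hSigma}{\hat{\Sigma}}
\newcommand{\tSigma}{\tilde{\Sigma}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\KL}{KL}

\title{One-shot sparse regression on many machines:\\ a typical-support approach}
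\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged debiased lassos attain the centralized rates for $s$-sparse regression in dimension $p$ when the data lie on $m\lesssim n/(s^2\log p)$ machines with $n$ samples each. We give a polynomial-time one-shot estimator, with messages of nearly linear length, for which $p$ takes the place of $n$ in this limit. For $s\lesssim\sqrt p$, every well-conditioned covariance, all but a $1/p$ fraction of the supports, and arbitrary coefficients on the support, it attains the centralized $\ell_\infty$ rate on up to $p/s^2$ machines and the centralized $\ell_2$ rate on up to $p/s$ machines, ignoring logarithms. On the remaining supports it keeps the guarantee of averaging. We also show that both limits are sharp up to logarithms when $s^2\le n\le p/s^2$.
\end{abstract}

\section{Introduction}

When a dataset is stored on many machines, the cost of analyzing it is often set by what the machines must exchange. The cheapest pattern is \emph{one-shot}: each of $m$ machines examines its $n$ samples, sends one message to a server, and takes no further part. The basic question is how large $m$ can be before the server does worse than an analyst who holds all $N=mn$ samples.

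For smooth low-dimensional problems, \citet{zhang2013} showed that the average of the local estimators has the centralized rate when $m\lesssim n$. For regression with $p$ predictors, $s$ of them active, \citet{lee2015} and \citet{battey2018} proposed to average debiased lassos. The main theorem of \citet{lee2015} bounds the $\ell_\infty$ error of this average by a multiple of
\begin{equation}
\Bigl(\frac{\log p}{N}\Bigr)^{\frac12}+\frac{s\log p}{n}.
\label{eq:old}
\end{equation}
The centralized rates follow when $m\lesssim n/(s^2\log p)$. If the inverse covariance of the predictors is sparse, their appendix extends the $\ell_2$ rate to $m\lesssim n/(s\log p)$.

Later work has relaxed the limit by changing the protocol or by assuming more about the design and the signal. \citet{wang2017} and \citet{jordan2019} use several rounds of communication. The sharper analysis of debiasing in \citet{javanmard2018} needs a Gaussian design whose inverse covariance is known or sparse. \citet{fonseca2023} obtain short messages, using two rounds, a sparse inverse covariance and a lower bound on the nonzero coefficients. Sketches of the data can be sent in one shot and approximately preserve the lasso objective \citep{mai2023,shashank2026}, but a classical sketch needs of order $N$ rows to retain the centralized rate \citep{pilanci2016}. We refer to \citet{maleki2026} for a recent survey. We know of no one-shot method with messages of nearly linear length that attains the centralized rate on more than $n$ machines when $p\gg n$, the covariance is unknown and unstructured, and the coefficients may be small.

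We give such a method. Its guarantee holds for every well-conditioned covariance, for all but a $1/p$ fraction of the supports, and for all coefficient values on those supports. It replaces \eqref{eq:old} by
\begin{equation}
\Bigl(\frac{\log p}{N}\Bigr)^{\frac12}+\frac{s\log p}{\sqrt{np}},
\label{eq:new}
\end{equation}
and its $\ell_2$ error is of order $(s\log p/N)^{1/2}+s\log p/\sqrt{np}$. We need $s\lesssim\sqrt p$, and $n\gtrsim s$ up to logarithms. In particular, if the pooled problem is itself high-dimensional, so that $N\le p$, the $\ell_2$ rate is the centralized one with no further restriction on $m$. The estimator can be made to satisfy \eqref{eq:old} on every support as well. Our lower bound shows that the second term of \eqref{eq:new} is the right one, and that some exceptional supports are unavoidable.

The main idea is to estimate the covariance from a few rows per machine, subject to an \emph{upper} bound on its spectrum. The error of this estimate then has small entries and bounded operator norm. Such a matrix nearly annihilates every bounded vector on a typical support.

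Several ingredients come from earlier work. Random supports were used to analyze centralized sparse recovery by \citet{tropp2008} and \citet{candes2009}; unlike them, we assume neither random signs nor an incoherent design. \citet{datta2017} project a covariance estimate onto the positive semidefinite cone in the entrywise norm. A surrogate loss that combines a pooled gradient with an approximate Hessian appears in \citet{wang2017} and \citet{jordan2019}. Other sources are credited where they are used.

\section{Background on the lasso and averaged debiased lassos}

We observe $y_i=x_i^T\betas+\epsilon_i$ for $i\in[N]$, and each machine holds $n$ of the pairs $(x_i,y_i)$. We assume
\begin{enumerate}
\item[(A1)] the $x_i\in\reals^p$ are i.i.d.\ with mean zero and covariance $\Sigma$, where $\kappa^{-1}I\preceq\Sigma\preceq I$, and $\|u^Tx_i\|_{\psi_2}\le\sigma_x\|u\|_2$ for all $u$;
\item[(A2)] $\betas$ is supported on (vanishes outside) a set $S$ with $|S|\le s$;
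\item[(A3)] the $\epsilon_i$ are independent of each other and of the predictors, with mean zero and $\|\epsilon_i\|_{\psi_2}\le\sigma$.
\end{enumerate}
Up to scaling, these are the assumptions of \citet{lee2015}. The matrix $\Sigma$ is unknown. The bounds $s,\sigma,\kappa,\sigma_x$ are known and are used for tuning. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\kappa$, $\sigma_x$ and the exponent $a$ in (A4) below, and we assume $p\ge C$ throughout. We write $\|A\|_{\max}$ for the largest absolute entry of $A$, and $\ST_t$ for coordinatewise soft thresholding at $t$.

The debiased lasso \citep{javanmard2014,vandegeer2014,zhang2014} adds $\frac1n\hat\Theta X^T(y-X\hbeta)$ to the lasso $\hbeta$, where $\hat\Theta$ approximately inverts $\hSigma=\frac1nX^TX$. Let $\bbeta$ be the average of the $m$ local debiased lassos.

\begin{theorem}[\citealp{lee2015}]
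\label{thm:lee}
Under (A1)--(A3), if $m<p$, $p\ge Cs$ and $n\ge Cs\log p$, then with suitable tuning
\[
\|\bbeta-\betas\|_\infty\le\bar t:=C\sigma\Bigl\{\Bigl(\frac{\log p}{N}\Bigr)^{\frac12}+\frac{s\log p}{n}\Bigr\}
\]
with probability at least $1-(8+e)p^{-1}$.
\end{theorem}

We also use three standard facts. The first two follow from Bernstein's inequality \citep[Proposition 5.16]{vershynin2012} and a union bound. The third combines the lasso bound of \citet{negahban2012} with the restricted eigenvalue bound of \citet{rudelson2013}.

\begin{lemma}
\label{lem:standard}
Under (A1)--(A3), for a sample of any size $n\ge C\log p$, each of the following holds with probability at least $1-p^{-6}$.
\begin{enumerate}
\item[(i)] $\|\hSigma-\Sigma\|_{\max}\le C(\log p/n)^{1/2}$.
\item[(ii)] For fixed vectors $b_1,\dots,b_n$ with $\|b_i-\betas\|_2\le L$,
\[
\Bigl\|\frac1n\sum_{i=1}^n\bigl\{x_i(y_i-x_i^Tb_i)-\Sigma(\betas-b_i)\bigr\}\Bigr\|_\infty\le C(\sigma+L)\Bigl(\frac{\log p}{n}\Bigr)^{\frac12}.
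\]
\item[(iii)] If $n\ge Cs\log p$, the lasso with penalty $C\sigma(\log p/n)^{1/2}$ has $\ell_2$ error at most $C\sigma(s\log p/n)^{1/2}$.
\end{enumerate}
\end{lemma}

\section{Debiasing on a random support}

The factor $s$ in \eqref{eq:old} comes from H\"older's inequality, $\|Au\|_\infty\le s\|A\|_{\max}\|u\|_\infty$ for $u$ supported on $S$. This is sharp only if some row of $A$ has nearly maximal entries throughout $S$. A row of bounded Euclidean norm has few such entries, and most supports miss them. To exploit this we assume
\begin{enumerate}
\item[(A4)] $S=\{J_1,\dots,J_s\}$, where the indices $J_i$ are independent of each other, of the predictors and of the noise, and $\sum_i\Pr(J_i=l)\le\pi$ for every $l\in[p]$. The known number $\pi$ satisfies $\pi\le p^{-a}$ for a fixed $a\in(0,1]$, and $s\pi\le c$ for a sufficiently small $c$.
\end{enumerate}
The vector $\betas$ may be any function of $S$ and $\Sigma$ that is supported on $S$. The laws of the $J_i$ are unknown and may depend on $\Sigma$. Uniform indices give $\pi=s/p$, the smallest possible value. Assumption (A4) also covers the case in which each active predictor is drawn from its own unknown list of $1/\pi$ candidates, the lists being disjoint.

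\begin{lemma}
\label{lem:restriction}
Let $A\in\reals^{p\times p}$ be a fixed matrix with $\|A\|_{\max}\le\tau$, whose rows have Euclidean norm at most $K$, and let $h>0$. Under (A4), with probability at least $1-2p^{-5}$,
\[
|v^TAu|\le\bigl(\sqrt{s\pi}\,\|A^Tv\|_2+\eta\|v\|_1\bigr)\|u\|_\infty,
\qquad
\eta:=\frac4h\Bigl(6\tau\log p+\frac{\pi K^2e^h}{\tau}\Bigr),
\]
for all $v\in\reals^p$ and all $u$ supported on $S$.
\end{lemma}

The proof, in the appendix, follows the symmetrization approach to random submatrices of \citet{rudelson2007}. Because the bound is uniform in $u$, it applies to estimation errors that depend on $S$ in a complicated way. We set $\delta:=a/2000$ and $D:=\kappa/\delta$.

\begin{corollary}
\label{cor:contraction}
Let $R$ be a fixed matrix with $\|R\|_{\max}\le2\delta$, whose rows have Euclidean norm at most $1+\kappa$. Under (A4), with probability at least $1-2p^{-5}$, the matrix $R$ \emph{contracts on $S$}: $\|Ru\|_\infty\le\frac18\|u\|_\infty$ for all $u$ supported on $S$.
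\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:restriction} with $h=\frac a2\log p$ and $v=e_j$. The resulting factor is at most
\[
(1+\kappa)\sqrt{s\pi}+\frac{96\delta}{a}+\frac{4(1+\kappa)^2p^{-a/2}}{a\delta\log p}.
\]
The middle term equals $0.048$. The others are at most $1/32$ each, since $s\pi\le c$ and $p\ge C$.
\end{proof}

The rows of $\hSigma-\Sigma$ typically have norm of order $(p/n)^{1/2}$, which is too large for Lemma \ref{lem:restriction} to be useful. We therefore replace the sample covariance.

\begin{definition}[Spectral fit]
The \emph{spectral fit} to $\hSigma$ is a solution $\tSigma$ of the semidefinite program
\[
\text{minimize }\|\Sigma'-\hSigma\|_{\max}\quad\text{subject to }\kappa^{-1}I\preceq\Sigma'\preceq I.
\]
Its \emph{coarse inverse} $\Theta$ is the matrix whose $j$-th row is
\[
\theta_j:=\argmin_{\theta\in\reals^p}\ \tfrac12\theta^T\tSigma\theta-e_j^T\theta+\delta\|\theta\|_1.
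\]
\end{definition}

The second program is the dual form of the one in \citet{javanmard2014}, here with a constant tolerance $\delta$.

\begin{lemma}
\label{lem:fit}
We have $\|\tSigma-\Sigma\|_{\max}\le2\|\hSigma-\Sigma\|_{\max}$ and $\|\tSigma-\Sigma\|_{\op}\le1$. Further, $\|I-\Theta\tSigma\|_{\max}\le\delta$, $\|\theta_j\|_2\le\kappa$ and $\|\theta_j\|_1\le D$.
\end{lemma}

\begin{proof}
The first two claims hold because $\Sigma$ is feasible. The optimality condition for $\theta_j$ is $e_j-\tSigma\theta_j\in\delta\,\partial\|\theta_j\|_1$, which gives the third. Its inner product with $\theta_j$ gives $\kappa^{-1}\|\theta_j\|_2^2+\delta\|\theta_j\|_1\le e_j^T\theta_j\le\|\theta_j\|_2$, and the last two claims follow.
\end{proof}

Call $b\in\reals^p$ \emph{$t$-accurate} if it is supported on $S$ and $\|b-\betas\|_\infty\le t$. Note that $\ST_t(b)$ is $2t$-accurate whenever $\|b-\betas\|_\infty\le t$.

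\begin{lemma}
\label{lem:halving}
Let $\Theta$ be a coarse inverse, and suppose $I-\Theta H$ contracts on $S$. If $b$ is $t$-accurate and $\|g-H(\betas-b)\|_\infty\le t/(8D)$, then $\ST_{t/4}(b+\Theta g)$ is $(t/2)$-accurate.
\end{lemma}

\begin{proof}
We have $b+\Theta g-\betas=(I-\Theta H)(b-\betas)+\Theta\{g-H(\betas-b)\}$, and each of the two terms has $\ell_\infty$ norm at most $t/8$.
\end{proof}

Each machine repeats this step to form a \emph{pilot}. Decreasing thresholds were used in this way by \citet{maleki2009}, and fresh batches by \citet{gross2011}. Let
\[
\lambda:=C_0\sigma\Bigl(\frac{\log p}{n}\Bigr)^{\frac12},\qquad T:=\lceil\log_2\sqrt s\,\rceil,\qquad t_i:=2^i\lambda,
\]
where $C_0$ is a large constant. Machine $k$ forms three disjoint parts of $n':=\lfloor n/3\rfloor$ samples and proceeds as follows.
\begin{enumerate}
\item From the first part it computes the lasso $\hbeta_k$ and the coarse inverse $\Theta_k$ of the spectral fit to the sample covariance. It sets $b\gets\ST_{t_T/2}(\hbeta_k)$.
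\item For $i=T,\dots,1$, it takes a fresh batch of $n_i:=\lfloor n'(2^{-i}+T^{-1})/2\rfloor$ samples from the second part. It lets $g$ be the batch average of $x(y-x^Tb)$, and sets $b\gets\ST_{t_i/4}(b+\Theta_kg)$.
\end{enumerate}
The final $b$ is the pilot $b_k$. The third part is kept for the next section.

\begin{lemma}
\label{lem:pilot}
Under (A1)--(A4), if $n\ge Cs\log(2s)\log p$, then $b_k$ is $\lambda$-accurate with probability at least $1-4p^{-5}$.
\end{lemma}

\section{Aggregating the pilot estimators}

Suppose that $m\pi\log p\le1$. Let $C_1$ be a large constant, and put
\[
h:=\log\frac{e}{m\pi\log p},\qquad r:=\Bigl\lceil\frac{C_1\log^3p}{h^2}\Bigr\rceil,\qquad\lambda_N:=\frac{36\lambda}{\sqrt m}.
\]
Since $\pi\ge1/p$, we have $m\le p$ and $1\le h\le2\log p$. Thus $r=O(\log^3p)$ always, and $r=O(\log p)$ if $m\pi$ is at most a fixed negative power of $p$.

Machine $k$ sends one message of $(r+2)p$ numbers. It contains the pilot $b_k$, the average $g_k$ of $x(y-x^Tb_k)$ over the third part of its sample, and its first $r$ predictor vectors. The server then takes three steps.
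\begin{enumerate}
\item It forms the averages $\bar b$ and $\bar g$ of the $b_k$ and the $g_k$. It computes the spectral fit $\tSigma$ to the sample covariance of the $mr$ vectors, and its coarse inverse $\Theta$.
\item It sets $b\gets\bar b$ and $t\gets\lambda$. While $t\ge8D(\lambda_N+\lambda\sqrt{s\pi})$, it updates
\[
b\gets\ST_{t/4}\bigl(b+\Theta\{\bar g-\tSigma(b-\bar b)\}\bigr),\qquad t\gets t/2.
\]
\item With the final $b$ and $t$, it returns
\begin{equation}
\tbeta:=\argmin_{\|\beta-b\|_\infty\le t}\ \tfrac12(\beta-\bar b)^T\tSigma(\beta-\bar b)-\bar g^T\beta+\lambda_N\|\beta\|_1.
\label{eq:estimator}
\end{equation}
\end{enumerate}
The loop ends after $O(\log(2m))$ steps, and all the optimization problems are convex.

\begin{theorem}
\label{thm:main}
Under (A1)--(A4), suppose $m\pi\log p\le1$ and $n\ge\max\{r,\,Cs\log(2s)\log p\}$. Then, with probability at least $1-p^{-3}$,
\begin{enumerate}
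\item $\|\tbeta-\betas\|_\infty\le C\sigma\bigl\{\bigl(\frac{\log p}{N}\bigr)^{\frac12}+\bigl(\frac{s\pi\log p}{n}\bigr)^{\frac12}\bigr\}$,
\item $\|\tbeta-\betas\|_2\le C\sigma\bigl(\frac{s\log p}{N}\bigr)^{\frac12}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:pilot}, all the pilots are $\lambda$-accurate with probability at least $1-4p^{-4}$. In that case $\bar b$ is $\lambda$-accurate too. Put $A:=\Sigma-\tSigma$ and
\[
z:=\bar g-\tSigma(\betas-\bar b)=\bigl\{\bar g-\Sigma(\betas-\bar b)\bigr\}+A(\betas-\bar b).
\]

To bound the first term, condition on $S$ and on the first two parts of every local sample. Accurate pilots satisfy $\|b_k-\betas\|_2\le\sqrt s\lambda\le\sigma$. Lemma \ref{lem:standard}(ii), applied to the $mn'$ samples in the third parts, shows that for $C_0$ large enough
\[
\|\bar g-\Sigma(\betas-\bar b)\|_\infty\le\lambda/\sqrt m
\]
with probability at least $1-p^{-6}$.

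To bound the second term, condition instead on the predictors. They determine $A$, $\tSigma$ and $\Theta$, and they are independent of $S$. By Lemmas \ref{lem:standard}(i) and \ref{lem:fit} and the choice of $r$, with probability at least $1-p^{-6}$,
\[
\|A\|_{\op}\le1,\qquad\|A\|_{\max}\le\tau:=\frac{h}{\sqrt m\log p}.
\]
We apply Lemma \ref{lem:restriction} with $K=1$. Since $\pi e^h=e/(m\log p)$,
\[
\eta=\frac{24}{\sqrt m}+\frac{4e}{h^2\sqrt m}\le\frac{35}{\sqrt m}.
\]
Taking $u=\betas-\bar b$ and adding the first term, we obtain
\begin{equation}
|v^Tz|\le\lambda\sqrt{s\pi}\,\|v\|_2+\lambda_N\|v\|_1\quad\text{for all }v\in\reals^p.
\label{eq:score}
\end{equation}
Under the same conditioning, Lemma \ref{lem:fit} and Corollary \ref{cor:contraction} show that $I-\Theta\tSigma$ contracts on $S$. The events used so far fail with total probability at most $4p^{-4}+4p^{-5}+2p^{-6}\le p^{-3}$. The rest of the argument is deterministic.

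By \eqref{eq:score}, $\|z\|_\infty\le\lambda_N+\lambda\sqrt{s\pi}$. Also $\bar g-\tSigma(b-\bar b)=\tSigma(\betas-b)+z$. Hence Lemma \ref{lem:halving}, with $H=\tSigma$, applies to every pass through the loop, and the final $b$ is $t$-accurate. So $\betas$ is feasible in \eqref{eq:estimator}, and
\[
\|\tbeta-\betas\|_\infty\le2t\le16D(\lambda_N+\lambda\sqrt{s\pi}).
\]
This is the first claim. For the second, let $v:=\tbeta-\betas$ and compare the objective at $\tbeta$ and $\betas$. By \eqref{eq:score},
\[
\frac{\|v\|_2^2}{2\kappa}\le v^Tz+\lambda_N(\|v_S\|_1-\|v_{S^c}\|_1)\le\bigl(\lambda\sqrt{s\pi}+2\sqrt s\,\lambda_N\bigr)\|v\|_2.
\]
The claim follows because $\pi\le1/m$.
\end{proof}

Uniform indices turn the theorem into a statement about fixed coefficient vectors. Take $\pi=s/p$ and $a=1/2$. If $m$ exceeds $m_0:=\lfloor p/(s\log p)\rfloor$, run the procedure on the first $m_0$ machines only.

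\begin{theorem}
\label{thm:most}
Under (A1) and (A3), suppose $s\le c\sqrt p$ and $n\ge C\{s\log(2s)+\log^2p\}\log p$, and let $m$ be arbitrary. All but a $1/p$ fraction of the $s$-subsets $S\subset[p]$ have the following property. For every $\betas$ supported on $S$, with probability at least $1-1/p$,
\begin{enumerate}
\item $\|\tbeta-\betas\|_\infty\le C\sigma\bigl\{\bigl(\frac{\log p}{N}\bigr)^{\frac12}+\frac{s\log p}{\sqrt{np}}\bigr\}$,
\item $\|\tbeta-\betas\|_2\le C\sigma\bigl\{\bigl(\frac{s\log p}{N}\bigr)^{\frac12}+\frac{s\log p}{\sqrt{np}}\bigr\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption (A4) holds for independent uniform $J_i$. Since $m_0\ge p/(2s\log p)$, the bounds of Theorem \ref{thm:main} for $\min\{m,m_0\}$ machines imply the stated ones. Let $f(S)$ be the supremum, over $\betas$ supported on $S$, of the probability that they fail. Theorem \ref{thm:main} allows $\betas$ to be any function of $S$, so $\E f(S)\le p^{-3}$. The $J_i$ are distinct with probability at least $1/2$, and given this event $S$ is a uniform $s$-subset. So the average of $f$ over $s$-subsets is at most $2p^{-3}\le p^{-2}$, and Markov's inequality finishes the proof.
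\end{proof}

Keeping the $s$ largest entries of $\tbeta$ gives a closest $s$-sparse vector in both norms. This at most doubles the two errors, and the $\ell_1$ error is then at most $\sqrt{2s}$ times the $\ell_2$ error.

\begin{remark}[Number of machines]
By Theorem \ref{thm:main} and the same averaging over supports, the centralized rates hold on the following numbers of machines.
\begin{center}
\begin{tabular}{lcc}
 & $\ell_\infty$ & $\ell_2$ and $\ell_1$\\ \hline
Theorem \ref{thm:lee}, after thresholding & $n/(s^2\log p)$ & $n/(s^2\log p)$\\
Theorem \ref{thm:main}, typical supports & $p/(s^2+s\log p)$ & $p/(s\log p)$
\end{tabular}
\end{center}
If $N\le p$, the condition $m\le p/(s\log p)$ follows from the condition on $n$. If also $n\ge s^2$, so does $m\le p/s^2$. For example, let $N=p$ and $s=p^{1/5}$, and ignore logarithms. Theorem \ref{thm:lee} allows $p^{3/10}$ machines. Theorem \ref{thm:main} allows $p^{3/5}$ in the $\ell_\infty$ norm and $p^{4/5}$ in the $\ell_2$ norm.
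\end{remark}

\begin{remark}[Exceptional supports]
Nothing need be lost on the remaining supports. Let each machine also send its debiased lasso, and let the server clip each $\tbeta_j$ to the interval $[\bbeta_j-\bar t,\bbeta_j+\bar t\,]$. On the event of Theorem \ref{thm:lee}, this interval contains $\betas_j$. Clipping then increases no coordinate of the error and leaves each at most $2\bar t$. For $m<p$, the clipped estimator therefore satisfies \eqref{eq:old} for every $s$-sparse $\betas$, and the bounds of Theorem \ref{thm:most} on typical supports, with probability $1-O(1/p)$.
\end{remark}

\begin{remark}[Bits]
\label{rem:bits}
With a change of constants, the messages fit in $O\{rp+s\log(2+\|\betas\|_\infty/\lambda)\}$ bits.
\begin{enumerate}
\item Round $b_k$ toward zero to multiples of $\lambda$ before computing $g_k$. It remains $2\lambda$-accurate.
\item Round $g_k$ to multiples of $\lambda/\sqrt m$. By Lemma \ref{lem:standard}(ii), $\|g_k\|_\infty\le C\sqrt s\lambda$, so this takes $O(p\log p)$ bits.
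\item Replace each transmitted $x$ by two conditionally independent unbiased roundings $\check x,\check x'$ to neighboring integer vectors, and replace $xx^T$ by $\check x\check x'^T$. This matrix has mean $\Sigma$ and subexponential entries, so Lemma \ref{lem:standard}(i) persists. As $\|x\|_1/p$ is subgaussian, a unary code for the $2r$ vectors has length $O(rp)$ with probability at least $1-p^{-6}$.
\end{enumerate}
Suppose $\pi=s/p$, $ms\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and $\|\betas\|_\infty/\lambda$ is polynomial in $p$. Then a message has $O(p\log p)$ bits, the cost of one $p$-vector at logarithmic precision.
\end{remark}

\section{A lower bound for typical supports}

In a \emph{$B$-bit protocol}, each machine sends an element of $\{0,1\}^B$ computed from its sample and from shared random coins. The server computes $\hbeta$ from the messages and the coins. Computation is unrestricted. In this section the predictors are Gaussian, the noise is $N(0,\sigma^2)$, and all constants are universal.

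\begin{theorem}
\label{thm:lower}
Suppose $s\ge16\log p$, $s^2\le n\le p/s^2$ and $m\le p\le B$. Fix a $B$-bit protocol and one of the inequalities
\begin{align}
\|\hbeta-\betas\|_2&\ge\frac{c\sigma s}{\sqrt{np}\,\log^2p}\min\Bigl\{1,\frac{p}{\sqrt{mB}}\Bigr\},\label{eq:lower2}\\
\|\hbeta-\betas\|_\infty&\ge\frac{c\sigma s}{\sqrt{np}\,\log^2p}\min\Bigl\{1,\frac{p}{\sqrt{smB}}\Bigr\}.\label{eq:lowerinf}
\end{align}
There is a covariance $\frac1{16}I\preceq\Sigma\preceq I$ with the following property. For at least a tenth of the $s$-subsets $S$, some $\betas$ supported on $S$, with $\|\betas\|_\infty\le\sigma$, makes the inequality hold with probability at least $1/5$.
\end{theorem}

Suppose $B\ll sp/\log^5p$, which covers messages of nearly linear length once $s$ exceeds a power of $\log p$. The theorem rules out the centralized $\ell_2$ rate when $m\gg p\log^5p/s$, and the centralized $\ell_\infty$ rate when $m\gg p\log^5p/s^2$. So both limits of the previous section are sharp up to logarithms. Passing either one requires messages that are longer by a factor of nearly $s$.

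We perturb $\Sigma$ and $\betas$ together, as \citet{cai2017} do for confidence intervals. We measure what the messages reveal by a strong data processing inequality, following \citet{zhang2013b} and \citet{braverman2016}. Write $I(\cdot\,;\cdot)$ for mutual information and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ bounds the total variation distance, and that $H^2$ is jointly convex and subadditive over products.

\begin{lemma}[\citealp{barthe1998,carlen2009}]
\label{lem:BL}
Let $G$ be a standard Gaussian vector. Let $P_i$ be finitely many orthogonal projections, and let $c_i\ge0$ satisfy $\sum_ic_iP_i\preceq I$. Then $\sum_ic_iI(P_iG;U)\le I(G;U)$ for every finitely valued $U$.
\end{lemma}

\begin{proof}
When $\sum_ic_iP_i=I$, the entropy form of the geometric Brascamp--Lieb inequality states that $\sum_ic_i\KL(P_iY\|P_iG)\le\KL(Y\|G)$ for any random vector $Y$. We reduce to this case by adding rank-one projections, whose terms are nonnegative. Then we give $Y$ the law of $G$ given $U$, and average over $U$.
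\end{proof}

\begin{lemma}
\label{lem:sdpi}
Let $Q_t$ be the law of the output $U$ of a channel with input $G\sim N(t,1)$. For $0<|t|\le1$,
\[
H^2(Q_0,Q_t)\le32t^2I(G;U)+4e^{-c/t^2},
\]
where the information is computed at $t=0$.
\end{lemma}

We now describe the hard instances, taking $\sigma=1$. Put
\[
d:=\Bigl\lfloor\frac{s}{16\log p}\Bigr\rfloor,\qquad w:=\Bigl\lfloor\frac p{2d}\Bigr\rfloor,\qquad q:=dw,\qquad\alpha:=(n\log p)^{-\frac12}.
\]
Then $w\ge n$, $p/4\le q\le p/2$ and $d^4\le p$. Fix two disjoint blocks of $q$ coordinates, each divided into $d$ \emph{windows} of size $w$. The remaining predictors are independent standard normals with zero coefficients, and we count them among the coins. For $M\in\reals^{q\times q}$, the predictors in the two blocks and the response on a machine are
\begin{equation}
X',\qquad X''=X'M^T+V,\qquad y=X'\beta'+X''\gamma+\epsilon,
\label{eq:hard}
\end{equation}
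where $X'$, $V$ and $\epsilon$ have independent standard normal entries. If $\|M\|_{\op}\le1$, the covariance has eigenvalues in $[1/4,4]$. Halving the predictors and doubling the coefficients then gives the class in Theorem \ref{thm:lower}.

The vector $\gamma$ is random. Independently in each window of the second block, it has one entry $\pm\alpha$, with uniform position and sign. Let $v:=\gamma/\|\gamma\|_2$, and let $Q(M,\beta',\gamma)$ be the joint law of the messages and the coins. Call $M$ \emph{regular} if $\|M\|_{\op}\le1/2$ and $\|MM^T-c_MI\|_{\max}\le p^{-1/2}\log p$ for some $c_M\in[0,1]$.

\begin{lemma}
\label{lem:shift}
Fix a regular $M$, a vector $\beta'$, and $\nu>0$ with $n\nu^2\log p\le c$. Let $j$ be uniform on a window of the first block, independently of $\gamma$. Under the conditions of Theorem \ref{thm:lower},
\[
\E\,H^2\Bigl(Q(M,\beta',\gamma),\ Q\bigl(M-\nu ve_j^T,\ \beta'+\nu\|\gamma\|_2e_j,\ \gamma\bigr)\Bigr)\le Cm\Bigl(\frac{\nu^2B}{p}+\frac1{p^2}\Bigr).
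\]
\end{lemma}

The last lemma places the supports of these instances inside a uniform support.

\begin{lemma}
\label{lem:embed}
Let $M$ be random, and let $l_1,l_2,\dots$ be random indices in distinct fixed windows. Suppose that, given $M$ and the preceding indices, each $l_i$ takes any one value with probability at most $2/w$. Then there is a coupling with a uniform $s$-subset $S$, independent of $M$, that contains all the $l_i$ with probability at least $1-1/p$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $M$ have independent $N(0,\tau^2)$ entries with $\tau^2=1/(36q)$, independently of $\gamma$. By \citet[Corollary 5.35]{vershynin2012} and Bernstein's inequality, $M$ is regular with probability at least $1-1/p$. Below, $c_0$ is a small constant, and $o(1)$ denotes a quantity that vanishes uniformly as $p\to\infty$. Both choices of $\nu$ will satisfy the hypothesis of Lemma \ref{lem:shift}, because $ns^2\le p$.

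\emph{The $\ell_2$ norm.} Take $\nu:=c_0\min\{p^{-1/2},(p/(mB))^{1/2}\}$. In the $i$-th window of the first block, draw a uniform position $j_i$ and a fair bit $\omega_i$, all independently. Set $\beta':=\nu\|\gamma\|_2\sum_i\omega_ie_{j_i}$.

Fix $i$, and reveal $\gamma$, the positions and the other bits. Under $\omega_i=1$, replacing $M$ by $M-\nu ve_{j_i}^T$ changes the law of the observations by at most $\nu/\tau\le6c_0$ in total variation. After this replacement, Lemma \ref{lem:shift} compares the law with the one under $\omega_i=0$. The two hypotheses are therefore at total variation distance at most $Cc_0+o(1)\le1/5$.

Guess $\omega_i$ by comparing $\hbeta_{j_i}$ with $\nu\|\gamma\|_2/2$. Each guess is wrong with probability at least $2/5$. So with probability at least $1/3$, at least a tenth of the guesses are wrong. Since $\|\gamma\|_2=\sqrt d\,\alpha$, we then have $\|\hbeta-\betas\|_2\ge cd\alpha\nu$, which implies \eqref{eq:lower2}. The positions are uniform and independent of $M$, so Lemma \ref{lem:embed} applies to this prior.

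\emph{The $\ell_\infty$ norm.} Take $\nu:=c_0\min\{(d/(p\log p))^{1/2},(p/(mB))^{1/2}\}$, and let $j$ be uniform on the first window. Put $M':=M-\nu ve_j^T$, and consider the two priors
\[
(M,\,0,\,\gamma)\qquad\text{and}\qquad(M',\,\nu\|\gamma\|_2e_j,\,\gamma).
\]
By Lemma \ref{lem:shift}, the laws of the observations are at total variation distance at most $1/5$, even when $j$ is revealed. So under one of the priors, $|\hbeta_j-\betas_j|\ge\nu\sqrt d\,\alpha/2$ with probability at least $2/5$. This implies \eqref{eq:lowerinf}.

Lemma \ref{lem:embed} applies directly to the first prior. For the second, put $t:=\nu/(\sqrt d\,\tau)\le6c_0/\sqrt{\log p}$. Given $j$, the $\chi^2$ divergence of the law of $M'$ from that of $M$ equals
\[
\Bigl(1+\frac{\cosh(t^2)-1}{w}\Bigr)^d-1\le e^{d/w}-1=o(1).
\]
At a cost of $o(1)$ in total variation, we may thus take $M'$ and $j$ to be independent, while keeping the conditional law of $\gamma$ given $(M',j)$. At a further cost of $o(1)$, we may assume $\|M'\|_{\max}\le4\tau\sqrt{\log p}$. Given $(M',j)$, the positions in the windows of the second block are independent, and position $l$ has probability proportional to $\cosh(tM'_{lj}/\tau)$. These weights lie in $[1,2]$ when $c_0$ is small, so Lemma \ref{lem:embed} applies again.

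\emph{Conclusion.} In each case we have a random covariance, an independent uniform $s$-subset $S$, and a random $\betas$. With probability at least $1/3-o(1)\ge0.3$, the covariance is in the required class, $\betas$ is supported on $S$, and the error is as large as claimed. Some fixed covariance in the class therefore achieves probability $0.3$. For this covariance, the conditional probability given $S$ exceeds $1/5$ for at least an eighth of the sets $S$. For each of these sets, some fixed $\betas$ does as well.
\end{proof}

\begin{remark}
The exceptional supports in Theorem \ref{thm:most} cannot be removed. Repeat the two-point argument with $M=0$, $m=n$ and $\nu^2=c_0/\{n\max(\log p,B/p)\}$. For every protocol with nearly linear messages, it gives a pair $(\Sigma,\betas)$ at which the $\ell_\infty$ error is at least $\sqrt s/n$, up to logarithms, with probability at least $2/5$. On typical supports, Theorem \ref{thm:most} gives error $O(\log p/n)$ in the same regime.
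\end{remark}

\section{Summary and discussion}

On typical supports, the number of machines that one-shot sparse regression can use is governed by the dimension rather than by the local sample size. A few predictor vectors per machine and a spectral constraint at the server raise the limit from $n/(s^2\log p)$ to about $p/s^2$ in the $\ell_\infty$ norm and $p/s$ in the $\ell_2$ norm. More generally, the $\ell_2$ limit is about $1/\pi$, where $\pi$ bounds the chance that any given predictor is active. No sparsity of $\Sigma$ or $\Sigma^{-1}$ is needed, and no condition on the signs or sizes of the coefficients.

The lower bound of \citet{braverman2016} for sparse regression concerns a known design. Theorem \ref{thm:lower} identifies a separate cost, which comes from not knowing the covariance and which persists on typical supports. We have proved it for $s^2\le n\le p/s^2$, and we do not know the sharp limits when $p$ is close to $n$. On the algorithmic side, we leave open the case $s\gg\sqrt p$, adaptation to unknown $s$ and $\kappa$, and machines with different covariances.

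\appendix
\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:restriction}]
For $u$ supported on $S$, we have $|v^TAu|\le\|u\|_\infty\sum_i|v^TAe_{J_i}|$. Put $\pi_l:=\sum_i\Pr(J_i=l)$, so that $\sum_l\pi_l^2\le s\pi$. By the Cauchy--Schwarz inequality,
\[
\sum_i\E|v^TAe_{J_i}|=\sum_l\pi_l|(A^Tv)_l|\le\sqrt{s\pi}\,\|A^Tv\|_2.
\]
It remains to bound
\[
Y:=\sup_{\|v\|_1\le1}\Bigl|\sum_i\bigl(|v^TAe_{J_i}|-\E|v^TAe_{J_i}|\bigr)\Bigr|.
\]
Let $\zeta_i$ be independent random signs. For convex increasing $F$, symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.12]{ledoux1991} give
\[
\E F(Y)\le\E F\Bigl(2\sup_{\|v\|_1\le1}\Bigl|\sum_i\zeta_i|v^TAe_{J_i}|\Bigr|\Bigr)\le\E F\Bigl(4\Bigl\|\sum_i\zeta_iAe_{J_i}\Bigr\|_\infty\Bigr).
\]
Take $F(y)=e^{hy/(4\tau)}$. Since $\cosh(hx)\le1+e^hx^2$ for $|x|\le1$,
\[
\E F(Y)\le2p\max_j\prod_i\E\cosh(hA_{jJ_i}/\tau)\le2p\exp(\pi K^2e^h/\tau^2).
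\]
By Markov's inequality, $\Pr(Y>\eta)\le2p\,e^{-6\log p}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
By Lemmas \ref{lem:standard}(i) and \ref{lem:fit}, the local spectral fit is within $\delta/D$ of $\Sigma$ in every entry, with probability at least $1-p^{-6}$. Then $I-\Theta_k\Sigma$ has entries of size at most $2\delta$ and rows of norm at most $1+\kappa$. It depends only on the predictors, so by Corollary \ref{cor:contraction} it contracts on $S$ except with probability $2p^{-5}$.

Now condition on $S$. For $C_0$ large, Lemma \ref{lem:standard}(iii) gives $\|\hbeta_k-\betas\|_\infty\le\sqrt s\lambda/2\le t_T/2$, so the initial $b$ is $t_T$-accurate. The batch sizes sum to at most $n'$ and satisfy $n_i\ge cn\max\{2^{-i},T^{-1}\}\ge C\log p$. Suppose $b$ is $t_i$-accurate before batch $i$. Then $\|b-\betas\|_2\le\sqrt s\,t_i$, and the batch is independent of $b$. By Lemma \ref{lem:standard}(ii), except with probability $p^{-6}$,
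\[
\|g-\Sigma(\betas-b)\|_\infty\le C\sigma\Bigl(\frac{2^i\log p}{n}\Bigr)^{\frac12}+Ct_i\Bigl(\frac{sT\log p}{n}\Bigr)^{\frac12}\le\frac{t_i}{8D}.
\]
The last step uses the choice of $C_0$ and the condition on $n$. By Lemma \ref{lem:halving} with $H=\Sigma$, the update is $t_{i-1}$-accurate. Thus $b_k$ is $t_0$-accurate, and the total failure probability is at most $2p^{-5}+(T+2)p^{-6}\le4p^{-5}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sdpi}]
Take expectations at $t=0$. Let $L:=e^{tG-t^2/2}$ and $\bar L:=\min\{L,2\}$. As a function of $G$, $\bar L$ is $2|t|$-Lipschitz, so $\log\E e^{x(\bar L-\E\bar L)}\le2x^2t^2$ for all $x$. By the Donsker--Varadhan inequality, $A_1:=\E[\bar L\mid U]-\E\bar L$ satisfies $\E A_1^2\le8t^2I(G;U)$. Next,
\[
\E(L-\bar L)\le\E[L;\,L>2]=\Pr(tG+t^2/2>\log2)\le e^{-c/t^2},
\]
so $A_2:=\E[L-\bar L\mid U]-\E(L-\bar L)$ satisfies $\E|A_2|\le2e^{-c/t^2}$. The likelihood ratio of the output is $\varrho=1+A_1+A_2$, and
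\[
(\sqrt\varrho-1)^2\le\min\{|\varrho-1|^2,|\varrho-1|\}\le4A_1^2+2|A_2|.
\]
Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Condition on the coins. Given $j$ and $\gamma$ the messages are independent, so it suffices to treat one message $U$. Call the first law the null and the second the alternative. By \eqref{eq:hard}, a sample from the alternative arises from a null sample by subtracting $\nu x'_jv^T$ from $X''$ and leaving $X'$ and $y$ unchanged. Here $x'_j$ is column $j$ of $X'$. Replacing $y$ by $y-X'\beta'$, we may assume $\beta'=0$.

Throughout, $V$ denotes $X''-X'M^T$. Let the rows of $O\in\reals^{(n-1)\times n}$ be an orthonormal basis of $y^\perp$, chosen as a function of $y$, and put
\[
W:=(X',y,V^Ty),\qquad Z:=OV,\qquad\xi:=Zv.
\]
The message is a function of $(W,Z)$. We first show that, under the null,
\begin{equation}
I(\xi;U\mid W,\gamma)\le CB/p.
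\label{eq:info}
\end{equation}

\emph{Step 1: a change of measure.} Under a reference law $P_0$, let $X'$, $V$ and $\gamma$ be as before, and let $y$ be an independent standard Gaussian vector. Then $Z$ is standard Gaussian, and $Z$, $W$ and $\gamma$ are independent. The null law has density
\[
\Lambda=\exp\bigl(g^T\gamma-\tfrac12\|X''\gamma\|_2^2\bigr),\qquad g:=X''^Ty,
\]
with respect to $P_0$. The vector $g$ is a function of $W$, and $\Lambda$ is a function of $(\xi,W,\gamma)$. So the conditional law of $U$ given $(\xi,W,\gamma)$ is the same under both measures. Let $\psi$ be its divergence from the equal mixture of $P_0(U\in\cdot\mid W)$ and the uniform law on $\{0,1\}^B$. Then $0\le\psi\le B+1$, and
\begin{equation}
I(\xi;U\mid W,\gamma)\le\E\psi,\qquad\E_0[\psi\mid W,\gamma]\le\log2+I_W(Zv;U).
\label{eq:psi}
\end{equation}
Here $I_W$ is information under $P_0$ at fixed values of $W$ and $\gamma$.

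Put $\rho_\gamma:=n\gamma^T(I+MM^T)\gamma$ and $\rho:=(1+c_M)d/\log p$. Regularity of $M$ gives
\[
|\rho_\gamma-\rho|\le d^2/\sqrt p\le1,\qquad\|(I+MM^T)\gamma\|_\infty\le3\alpha.
\]
Since $d\log p\le s\le\sqrt n$, we also have $\rho_\gamma(\log p/n)^{1/2}\le C$. Under the null, given $\gamma$, the variables $\|X''\gamma\|_2^2$ and $\|y\|_2^2$ are distributed as $(\rho_\gamma/n)\chi_n^2$ and $(1+\rho_\gamma/n)\chi^2_n$, and $g$ has mean $n(I+MM^T)\gamma$. By Bernstein's inequality, the events
\[
\cW:=\bigl\{\|y\|_2^2\le n+C\sqrt{n\log p},\ \alpha\|g\|_\infty\le C\bigr\}\quad\text{and}\quad\bigl\{\|X''\gamma\|_2^2\ge\rho-C\bigr\}
\]
hold together with probability at least $1-1/p$. Hence
\[
\E\psi\le\frac{B+1}{p}+Ce^{-\rho/2}\,\E_0\bigl[e^{g^T\gamma}\psi;\,\cW\bigr].
\]
Moreover, $\E_0[e^{g^T\gamma}\mid y,\gamma]=\exp\{\|y\|_2^2\rho_\gamma/(2n)\}$, so $\E_0[e^{g^T\gamma};\,\cW]\le Ce^{\rho/2}$. The event $\cW$ depends only on $W$. Let $\tilde\E_W$ average $\gamma$ over its prior tilted by $e^{g^T\gamma}$. With \eqref{eq:psi} and $B\ge p$, we conclude that
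\begin{equation}
I(\xi;U\mid W,\gamma)\le\frac{CB}{p}+C\sup_{W\in\cW}\tilde\E_W\,I_W(Zv;U).
\label{eq:tilt}
\end{equation}

\emph{Step 2: averaging over the direction.} Fix $W\in\cW$. Under the tilted prior the windows remain independent, and each signed position has probability at most $C/w$. Therefore $v$ has covariance at most $(C/q)I$, and its mean $\mu$ satisfies $\|\mu\|_2^2\le C/w$. Let $u$ be a unit vector of which $\mu$ is a multiple, and put $v^\perp:=v-(u^Tv)u$. Then
\[
\tilde\E_W\,v^\perp(v^\perp)^T\preceq\frac CqI,\qquad\tilde\E_W(u^Tv)^2\le\frac Cw.
\]
Since $\|\mu\|_2\le1/5$, Chebyshev's inequality shows that $(u^Tv)^2>1/2$ has probability at most $C/q$. Such $v$ contribute at most $CB/q$ to the average in \eqref{eq:tilt}. For the other $v$,
\[
I_W(Zv;U)\le I_W(Zv;Zu)+I_W(Zv^\perp;U\mid Zu).
\]
The first term equals $-\frac{n-1}{2}\log\{1-(u^Tv)^2\}\le n(u^Tv)^2$, so it contributes at most $Cn/w\le C$.

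For the second term, condition on $Zu$. The rest of $Z$ is standard Gaussian on $\reals^{n-1}\otimes u^\perp$, and $Zv^\perp$ is equivalent to its image under the projection $I\otimes v^\perp(v^\perp)^T/\|v^\perp\|_2^2$. As $\|v^\perp\|_2^2\ge1/2$, these projections, weighted by the probabilities of $v$, sum to at most $(C/q)I$. By Lemma \ref{lem:BL}, the second term contributes at most $CB/q$. This proves \eqref{eq:info}.

\emph{Step 3: the effect of the shift.} Condition on $(X',y,\gamma)$, whose law is the same under the null and the alternative. Under the null, the rows of $V$ are then independent Gaussian vectors with common covariance $I-\gamma\gamma^T/(1+\|\gamma\|_2^2)$. In particular, $Vv$ is independent of $V(I-vv^T)$, and its covariance is a multiple of the identity between $\frac12I$ and $I$. Also, $Z$ is independent of $V^Ty$. The alternative shifts $Vv$ by $-\nu x'_j$.

Since $w\ge n\ge\log^2p$, the Gaussian norm bound \citep[Corollary 5.35]{vershynin2012} shows that with probability at least $1-p^{-2}$,
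\begin{equation}
\sum_jx'_j(x'_j)^T\preceq9wI,\qquad\max_j\|x'_j\|_2^2\le4n,
\label{eq:window}
\end{equation}
where $j$ ranges over its window. The complement of this event contributes at most $2p^{-2}$. On the event, we perform the shift in two stages and use the triangle inequality for $H$.

First shift by the component of $-\nu x'_j$ orthogonal to $y$. This leaves $W$ unchanged. Put $a_j:=Ox'_j$. Given $(W,\gamma)$, only the scalar $\xi_j:=a_j^T\xi/\|a_j\|_2$ moves. It moves by $\nu\|a_j\|_2\le2\nu\sqrt n$, and it is independent of the rest of $Z$. By Lemma \ref{lem:sdpi} and the condition on $\nu$, the conditional law of $U$ changes by at most
\[
C\nu^2\|a_j\|_2^2\,I(\xi_j;U)+p^{-2}
\]
in $H^2$, where the information is computed under the null at the given $(W,\gamma)$. By \eqref{eq:window}, Lemma \ref{lem:BL} applies to the standardized $\xi$ with weights $\|a_j\|_2^2/(9w)$. So the average over $j$ is at most $C\nu^2I(\xi;U)+p^{-2}$. By \eqref{eq:info}, its expectation is at most $C\nu^2B/p+p^{-2}$.

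Then shift by the component along $y$. This changes the conditional law of the entire sample by at most $C\nu^2(y^Tx'_j)^2/\|y\|_2^2$ in $H^2$. By \eqref{eq:window}, the average over $j$ is at most $C\nu^2\le C\nu^2B/p$. Adding the two stages and summing over the machines proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Barthe(1998)]{barthe1998}
Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.} 134.

\bibitem[Battey et al.(2018)]{battey2018}
Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. \emph{Ann. Statist.} 46.

\bibitem[Braverman et al.(2016)]{braverman2016}
Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}.

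\bibitem[Cai and Guo(2017)]{cai2017}
Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

\bibitem[Cand\`es and Plan(2009)]{candes2009}
Cand\`es, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. \emph{Ann. Statist.} 37.

\bibitem[Carlen and Cordero-Erausquin(2009)]{carlen2009}
Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19.

\bibitem[Datta and Zou(2017)]{datta2017}
Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. \emph{Ann. Statist.} 45.

\bibitem[Fonseca and Nadler(2023)]{fonseca2023}
Fonseca, R. and Nadler, B. (2023). Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

\bibitem[Gross(2011)]{gross2011}
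Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57.

\bibitem[Javanmard and Montanari(2014)]{javanmard2014}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.

\bibitem[Javanmard and Montanari(2018)]{javanmard2018}
Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.

\bibitem[Jordan et al.(2019)]{jordan2019}
Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lee et al.(2015)]{lee2015}
Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2015). Communication-efficient sparse regression: a one-shot approach. arXiv:1503.04337. Journal version: \emph{J. Mach. Learn. Res.} 18 (2017).

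\bibitem[Mai et al.(2023)]{mai2023}
Mai, T., Munteanu, A., Musco, C., Rao, A. B., Schwiegelshohn, C. and Woodruff, D. P. (2023). Optimal sketching bounds for sparse linear regression. arXiv:2304.02261.

\bibitem[Maleki(2009)]{maleki2009}
Maleki, A. (2009). Coherence analysis of iterative thresholding algorithms. \emph{Allerton Conference}.

\bibitem[Maleki et al.(2026)]{maleki2026}
Maleki, A., Sen, S., Balakrishnan, S. et al. (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

\bibitem[Negahban et al.(2012)]{negahban2012}
Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist. Sci.} 27.

\bibitem[Pilanci and Wainwright(2016)]{pilanci2016}
Pilanci, M. and Wainwright, M. J. (2016). Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.} 17.

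\bibitem[Rudelson and Vershynin(2007)]{rudelson2007}
Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54.

\bibitem[Rudelson and Zhou(2013)]{rudelson2013}
Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. \emph{IEEE Trans. Inform. Theory} 59.

\bibitem[Shashank et al.(2026)]{shashank2026}
Shashank S, Chakraborty, M. and Kar, S. (2026). Communication-efficient distributed sketching for sparse linear regression. arXiv:2611.38558.

\bibitem[Tropp(2008)]{tropp2008}
Tropp, J. A. (2008). On the conditioning of random subdictionaries. \emph{Appl. Comput. Harmon. Anal.} 25.

\bibitem[van de Geer et al.(2014)]{vandegeer2014}
van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.

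\bibitem[Vershynin(2012)]{vershynin2012}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press.

\bibitem[Wang et al.(2017)]{wang2017}
Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. \emph{ICML}.

\bibitem[Zhang and Zhang(2014)]{zhang2014}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.

\bibitem[Zhang et al.(2013a)]{zhang2013}
Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013a). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14.

\bibitem[Zhang et al.(2013b)]{zhang2013b}
Zhang, Y., Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2013b). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. \emph{NIPS}.

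\end{thebibliography}

\end{document}
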